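# Minimax and Adaptive Estimation of Eigenimages on a Lattice Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covariance operator on a lattice is often estimated for the sake of its eigenvectors, the eigenimages. On a large lattice the eigengaps can be far smaller than the optimal error in operator norm, and operator norm bounds then give no information about the eigenimages.

This paper gives optimal rates for the eigenimages themselves. For a class of positively correlated Gaussian fields on a cube with $p=q^d$ sites, $d\le3$, and decay exponent $\alpha$, the minimax risk for the first eigenimage is of order $\min\{1,\,q^4(np)^{-2\alpha/(2\alpha+d)},\,q^4/n\}$. The effective sample size is therefore $np$ rather than $n$. A higher lattice dimension makes the problem easier: for finite range and $d\ge5$, the risk is of order $1/n$ once $n\ge C\log p$. The estimator is an eigenvector of a banded sample covariance operator in which the observations carry complex weights. Ordinary banding can be inconsistent where this estimator is consistent. We also prove a risk bound for any simple eigenvector of any covariance operator, and construct an adaptive procedure with data-driven confidence radii.

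**Keywords:** Adaptive estimation, bias correction, covariance operator, eigenimage, lattice graph, minimax estimation, principal component analysis.

**AMS Subject Classification:** Primary 62H25; secondary 62H12, 62C20.

## 1 Introduction

Principal components of data recorded on a grid are called eigenimages in image analysis and empirical orthogonal functions in climate science. Their eigenvalues tend to lie close together, which makes the sample versions unreliable (North et al., 1982). Cai and Yuan (2016) began their study of covariance operators on lattices with this problem. In their simulation of $25\times25$ images, using the lattice structure raised the correlation between the true and the estimated eigenimage from 41% to 81%.

Their theory concerns the operator norm. It yields a bound for an eigenimage through the inequality of Davis and Kahan (1970), which divides the operator norm error by the eigengap. For a field like the one they simulate, on a lattice of side $q$, the gap is of order $q^{-2}$. The bound is then uninformative unless $n\gg q^4$. We show that far smaller samples suffice, and we determine how small they can be.

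Let $\mathcal G=\{1,\dots,q\}^d$ with $q\ge2$, let $p=q^d$, and let $D$ be the Manhattan distance. We observe independent $X_1,\dots,X_n\sim N(0,\Sigma)$, where $\Sigma=(\sigma(s,t))_{s,t\in\mathcal G}$. An unknown mean can be removed by differencing pairs of observations. For a nonincreasing sequence $a_k\ge0$, the class of Cai and Yuan is

$$\mathcal F(\{a_k\};M_0)=\Big\{\Sigma\succ0:\ \|\Sigma\|\le M_0,\ \sum_{s:D(s,t)\ge k}|\sigma(s,t)|\le a_k\ \text{ for all }k\ge1,\ t\in\mathcal G\Big\}.$$

The bandwidth that balances bias and variance at sample size $N$ is

$$k(N)=\min\big(\{k\ge1:a_k^2\le k^d/N\}\cup\{q\}\big).$$

Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $\Sigma$ and $u_1,\dots,u_p$ for its eigenimages. The loss is the squared sine of the angle between the estimate and the target.

Our first result concerns positively correlated fields whose first eigenimage covers the whole lattice. Let $\mathcal D$ consist of the $\Sigma\in\mathcal F(\{a_k\};M_0)$ such that

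$$\sigma(s,t)\ge0\ \text{ for all }s,t,\qquad \sigma(s,t)\ge\kappa\ \text{ if }D(s,t)=1,\qquad \min_tu_1(t)\ge\kappa\max_tu_1(t)>0.$$

We normalize by assuming $a_1\ge1$, $M_0\ge2$ and $0<\kappa\le1/(8d)$. Neither stationarity nor smoothness is assumed. For example, every function with values in $[3/4,5/4]$ is proportional to the first eigenimage of a member of $\mathcal D$.

**Theorem 1.** *Let*

$$\mathcal R=\inf_{\hat u}\sup_{\Sigma\in\mathcal D}\mathbb E\sin^2(\hat u,u_1),\qquad \rho=\frac{q^4\,k(np)^d}{np}.$$

*(i) If $d\le3$, then $\mathcal R\asymp\min\{1,\rho\}$ for all $n$, $q$ and $\{a_k\}$.*

*(ii) If $d=4$ and $\rho\log^2p\le c$, then $c\rho\le\mathcal R\le C\rho\log p$.*

*(iii) If $d\ge5$, $a_{k_0}=0$ for some $k_0$, and $n\ge C\log p$, then $\mathcal R\asymp1/n$.*

*The constants depend only on $d,M_0,\kappa$ and, in (iii), on $k_0$.*

For $a_k=Mk^{-\alpha}$ and $d\le3$, this gives

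$$\mathcal R\asymp\min\Big\{1,\ q^4(np)^{-\frac{2\alpha}{2\alpha+d}},\ \frac{q^4}{n}\Big\}.$$

In comparison, the operator norm rate and the Davis–Kahan inequality give $q^4\min\{n^{-2\alpha/(2\alpha+d)}+n^{-1}\log p,\ p/n\}$. The exponent is the same, but $n$ has been replaced by $np$.

The role of the dimension is clearest for fields of finite range. There the operator norm approach gives $q^4(\log q)/n$ in every dimension. Under the conditions of Theorem 1, the true rates, truncated at one, are as follows.

| $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $q^3/n$ | $q^2/n$ | $q/n$ | $1/n$, up to a factor $\log q$ | $1/n$ |

A higher lattice dimension, which slows estimation of the operator, thus helps with its first eigenimage.

The same mechanism applies to other eigenimages and without positivity. For a simple eigenvalue $\lambda_r$, define its gap $g$ and its *effective volume* $V\in[1,p]$ by

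$$g=\min_{j\ne r}|\lambda_j-\lambda_r|,\qquad \frac1V=\max_{t\in\mathcal G}\Big\{u_r(t)^2+\sum_{j\ne r}\frac{g^2u_j(t)^2}{(\lambda_j-\lambda_r)^2}\Big\}.\tag{1}$$

The quantity $V$ measures the number of sites over which $u_r$ and its competitors are spread. For every $\Sigma\in\mathcal F(\{a_k\};M_0)$, Theorem 4 gives a risk bound of order

$$\frac{k(nV)^d}{nVg^2},\tag{2}$$

provided that this is at most $c/\log p$. Theorem 3 gives a matching local lower bound when $u_r$ overlaps its nearest competitor. Theorem 6 attains (2) up to a logarithm without knowledge of $\{a_k\}$, $g$ or $V$.

These rates call for a new estimator. Noise in a banded sample covariance operator raises the top of the spectrum by a second order term, which varies from place to place. When the variation exceeds the gap, the eigenvector moves to where the term is largest. Theorem 7 proves that ordinary banding is inconsistent for this reason, for instance when $d=3$ and $q\ll n\ll q^2$. We remove this term, and its analogues of higher order, by using $\sum_iw_iX_iX_i^{\mathsf T}$ with complex weights whose higher power sums vanish.

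Operator norm theory for bandable covariances was developed by Bickel and Levina (2008), Cai, Zhang and Zhou (2010) and Cai and Yuan (2016). Recent extensions include Al-Ghattas et al. (2024) and Sun, Chen and Qiu (2026). Closest to the present work are Chen, Cheng and Fan (2021) and Cheng, Wei and Chen (2021). They showed that asymmetry of a noisy matrix reduces spectral bias and permits gaps below the norm of the noise. We take from them the idea of giving up Hermitian symmetry and studying the Neumann series. Li et al. (2022) treat small gaps in spiked models, and Liu, Wang and Wang (2026) study the bias due to unequal noise variances, with an oracle correction. The small-gap results just mentioned concern a low rank signal that stands above the noise. Here $\Sigma$ has full rank, and the number of eigenvalues within the noise level of $\lambda_r$ can be a power of $p$.

The use of complex numbers to remove bias goes back at least to Stefanski (1989). Our weights come from the zeros of the truncated exponential series, studied by Szegő (1924), whose power sum property is classical. The second order shift and the critical dimension four are familiar from random Schrödinger operators (see, e.g., Labbé, 2019).

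Section 2 proves the lower bounds, constructs the estimator and derives its rates. Section 3 treats adaptation. Section 4 compares the estimator with ordinary banding, and Section 5 discusses limitations. The remaining proofs are in Section 6.

## 2 Optimal Rates of Convergence

For a matrix $B$, let $\|B\|$ be the operator norm, $\|B\|_F$ the Frobenius norm and $\|B\|_{1\to2}=\max_t\|Be_t\|$. For complex unit vectors, $\sin(x,y)=\|xx^*-yy^*\|$. This is a metric on lines, and it equals the distance from $x$ to the line spanned by $y$.

Let $\mathcal L$ be the graph Laplacian of $\mathcal G$. Thus $\langle f,\mathcal Lf\rangle=\|\nabla f\|^2$ is the sum of $(f(s)-f(t))^2$ over the edges, and $\|\mathcal L\|\le4d$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,M_0,\kappa$.

For any real symmetric $A$ with a simple $r$th eigenvalue, define $g_r(A)$ and $V_r(A)$ by (1), and put

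$$h_r(A)^2=\frac1{V_r(A)g_r(A)^2}=\max_t\sum_j\frac{u_j(A)(t)^2}{\max\{g_r(A),|\lambda_j(A)-\lambda_r(A)|\}^2}.$$

Note that $h_r(\Sigma)\ge1/M_0$ when $0\preceq\Sigma\preceq M_0I$.

**Lemma 1.** *If $A$ is real symmetric and $\|A-\Sigma\|\le g_r(\Sigma)/8$, then $g_r(A)\asymp g_r(\Sigma)$, $h_r(A)\asymp h_r(\Sigma)$, and $\sin(u_r(A),u_r)\le2\|A-\Sigma\|/g_r(\Sigma)$.*

### 2.1 Minimax Lower Bounds

We use the lemmas of Le Cam and Fano (Tsybakov, 2009, Chapter 2). If the candidate eigenimages are pairwise at distance at least $\epsilon$, the maximal risk is at least $c\epsilon^2$ in either of two cases:

- there are two candidates, with Kullback–Leibler divergence at most one;
- there are $N+1\ge3$ candidates, all with divergence at most $(\log N)/10$ from the first.

If $\Sigma,\Sigma'\succeq cI$ and $\Delta=\Sigma'-\Sigma$, the divergence between the two laws of the sample satisfies

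$$\mathcal K(\mathbb P_{\Sigma'}|\mathbb P_\Sigma)\le\tfrac n2\operatorname{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)\le Cn\|\Delta\|_F^2.\tag{3}$$

Given $k$, put $b=\max\{1,\lfloor k/(2d)\rfloor\}$. A cube of side at least $k$ can be partitioned into boxes $Q$ with sides between $b$ and $2b-1$. We call this a *$k$-partition*. Its boxes have diameter less than $k$ and volume of order $k^d$. We also use that

$$a_j\ge c\,(k(N)^d/N)^{1/2}\qquad\text{for all }j<k(N),\tag{4}$$

which follows from the definition of $k(N)$.

#### 2.1.1 Positively correlated fields

**Theorem 2.** *For every $d$, $\mathcal R\ge c\min\{1,\rho\}$. For $d\ge5$, also $\mathcal R\ge c/n$.*

*Proof.* We choose the eigenimage first and then build the covariance operator. Let $\Sigma_0=I-\mathcal L/(8d)$. It belongs to $\mathcal D$, its spectrum lies in $[1/2,1]$, and its first eigenimage is constant. Its off-diagonal row sums are at most $1/4$. For $\varphi:\mathcal G\to[3/4,5/4]$, put $f=\mathcal L\varphi/(8d\varphi)$, with pointwise division. Then $|f|\le1/6$ and $\Sigma_0\varphi=(1-f)\varphi$.

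For the first bound, take $\varphi(t)=1+\epsilon\cos(\pi(t_1-\frac12)/q)$, where $\epsilon=c_0\min\{1,\rho^{1/2}\}$ and $c_0$ is small. The cosine has mean zero and mean square $1/2$. It is an eigenvector of $\mathcal L$ with eigenvalue at most $\pi^2/q^2$. Hence $\sin(\varphi,\mathbf 1)\ge\epsilon/2$ and $|f|\le\theta/3$, where $\theta=6\epsilon q^{-2}$.

Take a $k$-partition with $k=k(np)$. Let $z=\theta+f$, and let $\bar z_Q$ be the average of $z$ over $Q$ with weights $\varphi^2$. Define a block diagonal operator by

$$\Delta(s,t)=\frac{\varphi(s)\varphi(t)}{\sum_{x\in Q}\varphi(x)^2}\,\big(z(s)+z(t)-\bar z_Q\big),\qquad s,t\in Q.$$

Then $\Delta\varphi=z\varphi$ and $0\le\Delta(s,t)\le6\theta/|Q|$. Thus $(\Sigma_0+\Delta)\varphi=(1+\theta)\varphi$. By the Perron–Frobenius theorem, $\varphi$ is the first eigenimage of $\Sigma_0+\Delta$, up to normalization.

Since $\theta\le6c_0\min\{1,(k^d/(np))^{1/2}\}$, (4) shows that $\Sigma_0+\Delta\in\mathcal D$, and $\Sigma_0+\Delta\succeq I/4$. Moreover $n\|\Delta\|_F^2\le Cn\theta^2p/k^d\le Cc_0^2$. The first bound follows from (3) and Le Cam's lemma.

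For the second bound, fix $p'=\lfloor p/2\rfloor$ sites. The Varshamov–Gilbert bound gives binary vectors $\omega_0=0,\omega_1,\dots,\omega_N$ supported on them, with $N\ge2^{p'/8}$ and pairwise Hamming distances at least $p'/8$. Let $\varphi_j=1+\epsilon\omega_j$ with $\epsilon=c_0n^{-1/2}$. These functions all equal one on half of the lattice, so their pairwise sines are at least $c\epsilon$. The operator $\Sigma_0+\operatorname{diag}(f_j)$ lies in $\mathcal D$ and has first eigenimage proportional to $\varphi_j$. Since $|f_j|\le\epsilon$, its divergence from $\Sigma_0$ is at most $Cc_0^2p$. Fano's lemma applies. ∎

#### 2.1.2 General covariance operators

**Theorem 3.** *Let $\Sigma\in\mathcal F(\{a_k\};M_0)$ satisfy $\Sigma\succeq\kappa I$, and let $g,V$ be as in (1). Let $v$ be a unit eigenvector whose eigenvalue $\mu$ satisfies $|\mu-\lambda_r|=g$. Suppose that some cube $U\subseteq\mathcal G$ satisfies*

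$$k(nV)^d\le|U|\le V/\kappa,\qquad \sum_{t\in U}|u_r(t)v(t)|\ge\kappa.$$

*Then there is $\Sigma'\in\mathcal F(\{2a_k\};2M_0)$, with $g_r(\Sigma')\asymp g$ and $V_r(\Sigma')\asymp V$, such that every estimator of the $r$th eigenimage has risk at least*

$$c\min\Big\{1,\frac{k(nV)^d}{nVg^2}\Big\}$$

*at $\Sigma$ or at $\Sigma'$.*

*Proof.* Write $u=u_r$ and $k=k(nV)$. Take a $k$-partition of $U$, and let $u_Q,v_Q$ be the restrictions to a box. Put $\Sigma'=\Sigma+\Delta$, where

$$\Delta=\frac{\theta V}{b^d}\sum_Q(u_Qv_Q^{\mathsf T}+v_Qu_Q^{\mathsf T}),\qquad\theta=c_0\min\{g,(k^d/(nV))^{1/2}\}.$$

By (1), $u(t)^2$ and $v(t)^2$ are at most $1/V$. So the entries of $\Delta$ are at most $2\theta/b^d$ in absolute value. Its absolute row sums are at most $C\theta$, and $n\|\Delta\|_F^2\le Cc_0^2$. For small $c_0$, (4) and Lemma 1 give the stated properties of $\Sigma'$, and $\Sigma'\succeq\kappa I/2$.

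There are at most $V/(\kappa b^d)$ boxes. The Cauchy–Schwarz inequality therefore gives

$$v^{\mathsf T}\Delta u\ge\frac{\theta V}{b^d}\sum_Q\|u_Q\|^2\|v_Q\|^2\ge\theta\kappa\Big(\sum_Q\|u_Q\|\|v_Q\|\Big)^2\ge\theta\kappa^3.$$

Let $(\lambda',u')$ be the $r$th eigenpair of $\Sigma'$. By Lemma 1, $\|u'-u\|\le Cc_0$ for a suitable sign. Hence

$$2g|v^{\mathsf T}u'|\ge|(\lambda'-\mu)v^{\mathsf T}u'|=|v^{\mathsf T}\Delta u'|\ge\theta(\kappa^3-Cc_0).$$

Since $v\perp u$, we get $\sin(u,u')\ge c\theta/g$. Apply (3) and Le Cam's lemma. ∎

### 2.2 Upper Bounds

#### 2.2.1 The complex-weighted banding estimator

Define $w_1,\dots,w_n\in\mathbb C$ by

$$\prod_{i=1}^n(1+w_iz)=\sum_{j=0}^n\frac{z^j}{j!}.$$

**Lemma 2.** *The weights satisfy $\sum_iw_i=1$, $\sum_iw_i^j=0$ for $2\le j\le n$, and $|w_i|\le4/n$.*

A *mask* is a symmetric set $\mathcal N\subseteq\mathcal G\times\mathcal G$. We write $m\ge1$ for an upper bound on the number of its elements in each row. Let $B_{\mathcal N}$ be the matrix $B$ with the entries outside $\mathcal N$ set to zero. Our main example is

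$$\mathcal N_k=\{(s,t):\|s-t\|_\infty<k\},\qquad m_k=(2k)^d.$$

For $\Sigma\in\mathcal F(\{a_k\};M_0)$ we have $\|\Sigma-\Sigma_{\mathcal N_k}\|\le a_k$, and the difference vanishes when $k\ge q$.

Define

$$\tilde S=\Big(\sum_{i=1}^nw_iX_iX_i^{\mathsf T}\Big)_{\mathcal N}.$$

Order its eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_p$ by decreasing real part, and let $\tilde u_r$ be an eigenvector for $\tilde\lambda_r$. The estimator $\hat u_r$ is a real unit vector closest in angle to $\tilde u_r$, that is, a leading eigenvector of $\operatorname{Re}(\tilde u_r\tilde u_r^*)$. Ties are broken by any fixed measurable rule. By the triangle inequality, $\sin(\hat u_r,x)\le2\sin(\tilde u_r,x)$ for every real $x$.

Write $A=\Sigma_{\mathcal N}$ and $E=\tilde S-A$. The next lemma is the main tool. It bounds products involving $E$ by column norms, which can be much smaller than operator norms.

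**Lemma 3.** *Let $\|\Sigma\|\le M_0$ and $C_0=512M_0^2$. Let $j,\ell\ge1$ be integers with $2j\ell m\le n$. For deterministic complex matrices $B_1,\dots,B_\ell$ and a deterministic vector $v$,*

$$\mathbb E\|B_1EB_2E\cdots B_\ell Ev\|^{2j}\le\Big(\frac{C_0j\ell m}n\Big)^{j\ell}\|v\|^{2j}\prod_{i=1}^\ell\|B_i\|_{1\to2}^{2j}.$$

#### 2.2.2 General covariance operators

**Theorem 4.** *Let $\|\Sigma\|\le M_0$, let $\lambda_r$ be simple, and let $g,V$ be as in (1). For any mask with $m\log p\le c\,nVg^2$,*

$$\mathbb E\sin^2(\hat u_r,u_r)+\mathbb E\min\Big\{1,\frac{|\tilde\lambda_r-\lambda_r|^2}{g^2}\Big\}\le\frac C{g^2}\Big(\|\Sigma-\Sigma_{\mathcal N}\|^2+\frac m{nV}\Big).$$

*The constants depend only on $M_0$.*

The mask $\mathcal N_{k(nV)}$ gives the bound (2). The proof uses two further lemmas. Put

$$G(z)=(z-A)^{-1},\qquad H(z)=\|G(z)\|_{1\to2},\qquad\tilde H(z)=\|(z-\tilde S)^{-1}\|_{1\to2},$$

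where the norms are infinite on the respective spectra.

**Lemma 4.** *Let $L\ge20\log p$ be an integer with $4Lm\le n$, and let $h_*^2=n/(2^{11}e^2C_0Lm)$. With probability at least $1-e^{-L}$, the following holds for all $z$ in $\Omega=\{z\in\mathbb C:H(z)\le h_*\}$. The matrix $z-A-\zeta E$ is invertible for every $\zeta\in[0,1]$, and*

$$H(z)/2\le\tilde H(z)\le2H(z),\qquad\|(G(z)E)^L\|\le1/8.$$

**Lemma 5.** *In the setting of Lemma 4, suppose that $\lambda_r(A)$ is simple and $h:=h_r(A)\le h_*/2$. There is a random variable $Z\ge0$ with*

$$\mathbb EZ^2\le Cmh^2/n,\qquad\mathbb P\{Z^2>CLmh^2/n\}\le e^{-L},$$

*such that, on the event of Lemma 4,*

$$\sin(\hat u_r,u_r(A))\le4Z,\qquad|\tilde\lambda_r-\lambda_r(A)|\le2g_r(A)Z.$$

*On this event, the two lines $\operatorname{Re}z=\lambda_r(A)\pm g_r(A)/2$ separate $\tilde\lambda_r$ from the other eigenvalues of $\tilde S$, and $\tilde H\le4h$ on both lines.*

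*Proof of Theorem 4.* If $\|\Sigma-A\|>g/8$, the bound is trivial. Otherwise Lemma 1 gives $h=h_r(A)\asymp(Vg^2)^{-1/2}\ge1/M_0$. Take $L=\lfloor c_0n/(mh^2)\rfloor$, with $c_0$ so small that $4Lm\le n$ and $h\le h_*/2$. The hypothesis of the theorem ensures that $L\ge20\log p$.

By Lemma 5, the two risks relative to the eigenpair of $A$ are at most $C\mathbb EZ^2+e^{-L}\le Cmh^2/n$. Lemma 1 and Weyl's inequality bound the distance between the eigenpairs of $A$ and $\Sigma$. ∎

#### 2.2.3 Positively correlated fields

Let $\psi_d(q)$ equal $q^{4-d}$ for $d\le3$, $\log q$ for $d=4$, and $1$ for $d\ge5$.

**Lemma 6.** *There is $\gamma\asymp q^{-2}$ such that every $\Sigma\in\mathcal D$ satisfies $g_1(\Sigma)\ge2\gamma$ and $h_1(\Sigma)^2\le C\psi_d(q)$. If $d\le3$, then also*

$$\|(\lambda_1+\delta-\Sigma)^{-1}\|_{1\to2}^2\le Cq^{4-d}(\gamma/\delta)^{1/2}\qquad\text{for all }\delta\ge\gamma.$$

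Theorem 4 and Lemma 6 bound the risk over $\mathcal D$ by

$$C\Big(q^4\|\Sigma-\Sigma_{\mathcal N_k}\|^2+\frac{k^d\psi_d(q)}n\Big),\qquad\text{provided that }k^d\psi_d(q)\log p\le cn.\tag{5}$$

Taking $k=k(np)$ and $k=k_0$ gives the upper bounds in parts (ii) and (iii) of Theorem 1. For $d\le3$, an induction over spectral scales removes the proviso in (5).

**Theorem 5.** *If $d\le3$, the estimator with mask $\mathcal N_{k(np)}$ satisfies $\sup_{\Sigma\in\mathcal D}\mathbb E\sin^2(\hat u_1,u_1)\le C\rho$ for all $n$ and $q$.*

The proof is in Section 6.1. Together with Theorem 2, these bounds prove Theorem 1.

## 3 Adaptive Estimation

The best bandwidth depends on the unknown decay and on $V$, and the stochastic error also depends on $g$. We now estimate that error from the resolvent of $\tilde S$. Only a bound $M_0$ on $\|\Sigma\|$ is assumed known.

### 3.1 A Data-Driven Bandwidth

Fix $r$ and let $L=\lceil20\log(np)\rceil$. For $1\le k\le q$, compute $\tilde S$ with the mask $\mathcal N_k$, and call the resulting estimator $\hat u^{(k)}$. Put

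$$\hat h_k=\max_{\substack{j\in\{r-1,r\}\\1\le j<p}}\ \ \inf_{\operatorname{Re}\tilde\lambda_{j+1}<x<\operatorname{Re}\tilde\lambda_j}\ \ \sup_{y\in\mathbb R}\tilde H(x+\mathrm iy),$$

where an empty infimum is infinite. Define the radius

$$\hat\epsilon_k=\min\big\{1,\ C_*(1+\hat h_k)(Lm_k/n)^{1/2}\big\},$$

where $C_*$ is a sufficiently large constant depending only on $M_0$. Following the method of Goldenshluger and Lepski (2011), let $\hat k$ minimize

$$\Psi(k)=\hat\epsilon_k+\max_{k'\ge k}\big(\sin(\hat u^{(k)},\hat u^{(k')})-\hat\epsilon_{k'}\big)_+.$$

### 3.2 Adaptivity

Let $\beta_k=\max_{k'\ge k}\|\Sigma-\Sigma_{\mathcal N_{k'}}\|$.

**Theorem 6.** *For every $\Sigma$ with $\|\Sigma\|\le M_0$, the following hold with probability at least $1-(np)^{-10}$.*

*(i) For every $k$ with $\hat\epsilon_k<1$, the $r$th eigenvalue of $\Sigma_{\mathcal N_k}$ is simple and $\sin(\hat u^{(k)},u_r(\Sigma_{\mathcal N_k}))\le\hat\epsilon_k$.*

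*(ii) If $\lambda_r$ is simple, then*

$$\sin^2(\hat u^{(\hat k)},u_r)\le\frac C{g^2}\min_{1\le k\le q}\Big\{\beta_k^2+\frac{k^d\log(np)}{nV}\Big\}.$$

Part (ii) gives (2), up to a factor $\log(np)$, simultaneously for all decay sequences. For a field of known finite range, part (i) gives a confidence ball for $u_r$ whose coverage needs no lower bound on the gap. The proof is in Section 6.2.

## 4 Comparison with Ordinary Banding

Consider first the field simulated by Cai and Yuan (2016), with zero boundary values. Here $d=2$ and $\Sigma=(I-0.2W)^{-2}$, where $W$ is the adjacency matrix of the lattice. The power series in $W$ shows that one may take $a_k=Ce^{-ck}$.

The eigenvectors are products of sines, indexed by $(j_1,j_2)$ and bounded by $2/(q+1)$. Apart from the first, their eigenvalues lie below $\lambda_1$ by an amount of order $(j_1^2+j_2^2)/q^2$. Hence $g\asymp q^{-2}$ and $V\asymp p$, and Theorem 3 applies with $U=\mathcal G$. When $\log n\le q$, the rate (2) is $q^2\log^2(np)/n$. The operator norm approach gives $q^4(\log^2n+\log p)/n$.

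In three or more dimensions, a finer analysis of ordinary banding could not produce the rates of Theorem 1. Let $S=n^{-1}\sum_iX_iX_i^{\mathsf T}$.

**Theorem 7.** *Let $d\ge3$. There is $\kappa_0=\kappa_0(d)>0$ such that, if $\kappa\le\kappa_0$, then for each $q$ the class $\mathcal D$ contains an operator of range one with the following property. Suppose that $q\to\infty$, and that the masks $\mathcal N$ and integers $b\ge1$ satisfy*

$$\{D\le b\}\subseteq\mathcal N\subseteq\{D\le2db\},\qquad b^{2d+4}\log q=o(n),\qquad n=o(q^2).$$

*Then $\liminf\mathbb E\sin^2(u_1(S_{\mathcal N}),u_1)>0$.*

The masks allowed here include the true support of $\Sigma$ and the blockwise banding mask of Cai and Yuan with block size $b$. On the same operators, the complex-weighted estimator with mask $\mathcal N_2$ is consistent when $n\gg q$ for $d=3$, when $n\gg\log^2q$ for $d=4$, and when $n\gg\log q$ for $d\ge5$.

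The proof, in Section 6.3, shows that the banded eigenimage loses mass on one half of the lattice although the true eigenimage is constant. Localized loadings can therefore be an artifact of the estimator.

## 5 Discussions

The gain from $n$ to $nV$ comes from averaging the noise over space. Normality enters the upper bounds only through the cumulant bound (11) below. Some such assumption is necessary, because subgaussianity alone does not give the gain.

To see this, take the function $f$ from the first construction in the proof of Theorem 2, with $\epsilon=c\min\{1,q^2n^{-1/2}\}$, and put $\vartheta=8\epsilon q^{-2}$. Mix the two laws $N(0,\Sigma_0\pm\vartheta^{-1}\operatorname{diag}f)$, either with equal weights or with weights $(1\pm\vartheta)/2$. The two mixtures are uniformly subgaussian, with covariances $\Sigma_0$ and $\Sigma_0+\operatorname{diag}f$. The divergence between the samples is at most $Cn\vartheta^2$. So the risk over subgaussian laws is at least $c\min\{1,q^4/n\}$.

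The logarithm in the hypothesis of Theorem 4 cannot be dropped in general. For $\Sigma=I+ge_te_t^{\mathsf T}$ with $g\le1$ and $t$ unknown, we have $V=m=1$, and Fano's lemma shows that consistency requires $ng^2\ge c\log p$.

Three questions remain open: the exact logarithmic factor for $d=4$, the minimax rate over $\mathcal D$ for $d\ge5$ without finite range, and the exact cost of adaptation. For the second, (5) gives an upper bound, but we do not expect a single bandwidth to be optimal under polynomial decay.

## 6 Proofs

We prove Theorems 5, 6 and 7, and then the lemmas. We shall twice use the following fact. If $F$ is analytic on a closed disc, with values in a normed space, then $\|F\|^{2j}$ is subharmonic. Its value at the center is therefore at most its average over the disc. Area measure is denoted by $d\omega$.

### 6.1 Proof of Theorem 5

We may assume that $\rho$ is smaller than any given constant. Let $k=k(np)$, $m=m_k$, $\lambda=\lambda_1(A)$ and $u=u_1(A)$. Then

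$$mq^{4-d}/n=2^d\rho,\qquad\|A-\Sigma\|\le\rho^{1/2}q^{-2}\le\gamma/4.$$

Hence $g_1(A)\ge\gamma$, and $\sin^2(u,u_1)\le C\rho$ by Lemma 1. The operators $\lambda-A$ and $\lambda_1-\Sigma$ differ in norm by at most $\gamma/2$. Lemma 6 and the resolvent identity therefore give

$$H(\lambda+\delta)^2\le Cq^{4-d}(\gamma/\delta)^{1/2},\qquad\delta\ge\gamma.\tag{6}$$

The idea is to restore the eigenvectors of $A$ to the resolvent one scale at a time, ending at the top of the spectrum. The union bound at each scale then involves only the number of eigenvalues at that scale.

#### 6.1.1 Bounds at each scale

Let $K=2^{20}$ and $\delta_j=K^j\gamma$. Let $P_j$ be the spectral projection of $A$ on $(\lambda-\delta_j,\lambda]$, and let $G_j(z)=G(z)(I-P_j)$, extended across its removable singularities. Then $P_0=uu^{\mathsf T}$, and $P_J=I$ for some $J\le C\log q$. By (6),

$$\|P_j\|_{1\to2}^2\le4\delta_j^2H(\lambda+\delta_j)^2\le CK^{2j}/p,\qquad\operatorname{rank}P_j\le CK^{2j}.$$

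Let $\Pi=\{z:\operatorname{Re}z\ge\lambda-\gamma/2\}$. For $z\in\Pi$, consider the disc with center $z$ and radius $|z-\lambda+\gamma|/2$. For $\omega$ in this disc, put $\varrho=|\omega-\lambda+\gamma|$. Then $\varrho\ge\gamma/4$, and $\varrho$ is comparable to the radius. Every real $x\le\lambda-\delta_j$ satisfies $|\omega-x|\ge c(\lambda+\delta_j+\varrho-x)$. So (6) gives

$$\frac mn\|G_j(\omega)\|_{1\to2}^2\le C\rho\Big(\frac\gamma{\delta_j+\varrho}\Big)^{1/2}\le C\rho\,32^{-j}\Big(\frac\gamma{4\varrho}\Big)^{1/4}.$$

Put $L_j=(j+1)L_0$, where $L_0=\lfloor c_0/\rho\rfloor$. For small $c_0$ we have $2(L_J+1)m\le n$, because $J\le C\log q$ and $q^{4-d}\ge q$. Once $c_0$ is fixed, we may assume that $L_0$ is as large as needed.

Apply the disc averages and Lemma 3, and use $\int_{\varrho\ge\gamma/4}(\gamma/(4\varrho))^{\ell/4}\varrho^{-2}d\omega=8\pi/\ell$ for $\ell\ge1$. For unit $v$, $i\ge0$, $j\le J$ and $0\le\ell\le L_j$, this yields

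$$\begin{aligned}\mathbb E\sup_\Pi\|(G_jE)^\ell v\|^2&\le(C\ell\rho\,32^{-j})^\ell,\\ \gamma^{-2}\,\mathbb E\sup_\Pi\|P_iE(G_jE)^\ell v\|^2&\le CK^{2i}\rho\,(C\ell\rho\,32^{-j})^\ell.\end{aligned}\tag{7}$$

Here $0^0=1$, and no averaging is needed when $\ell=0$. For small $c_0$ we also have $C\ell\rho\,32^{-j}\le(2\cdot4^{j+1})^{-2}$.

Define the matrix norms $\|Y\|_{(j)}=\|Y\|_F+\gamma^{-1}\|P_jEY\|_F$, and let $\Lambda_j=e^{L_j/10}$. Sum (7) over an orthonormal basis of the range of $P_{j+1}$ and apply Markov's inequality. We obtain

$$\sup_\Pi\|(G_jE)^\ell P_{j+1}\|_{(j+1)}\le\Lambda_j(2\cdot4^{j+1})^{-\ell}\qquad(0\le j\le J,\ 0\le\ell\le L_j),\tag{8}$$

except with probability at most $\sum_jC(L_j+1)K^{4j}e^{-L_j/5}\le C\rho$.

#### 6.1.2 Induction over scales

Assume (8) and fix $z\in\Pi$. We claim that $F_j(\zeta)=(I-\zeta G_jE)^{-1}$ exists for all complex $|\zeta|\le4^j$, and that $\|F_jP_j\|_{(j)}\le3\Lambda_j$ there. For $j=J$ this follows from $G_J=0$ and (8) with $\ell=0$.

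Suppose that the claim holds for $j+1$, and write $P=P_{j+1}$. Since $G_j-G_{j+1}=G_jP$,

$$(I-\zeta G_jE)F_{j+1}=I-\zeta G_jPEF_{j+1}.\tag{9}$$

Let $T$ be the operator (9) multiplied on the right by $P$. It maps the range of $P$ into itself. Let $\Phi=\sum_{\ell=0}^{L_j}(\zeta G_jE)^\ell P$. For $|\zeta|\le4^{j+1}$, the bounds (8) and $\|G_j\|\le2/\gamma$ give

$$\|\Phi\|_{(j+1)}\le2\Lambda_j,\qquad\|T\|\le7\cdot4^{j+1}\Lambda_{j+1}.$$

For small $\zeta$ we have $F_jPT=F_{j+1}P$, and $\Phi$ is a Taylor polynomial of $F_jP$. Hence $R=\Phi T-F_{j+1}P$ vanishes to order at least $L_j$ at $\zeta=0$. It is analytic for $|\zeta|\le4^{j+1}$. The Schwarz lemma gives, for $|\zeta|\le4^j$,

$$\|R\|_{(j+1)}\le4^{-L_j}\cdot17\cdot4^{j+1}\Lambda_j\Lambda_{j+1}\le e^{-L_j/2}.$$

Since $PF_{j+1}=P$, we have $P\Phi T=P+PR$. So $T$ is invertible on the range of $P$, with inverse of norm at most $4\Lambda_j$. Any null vector of (9) lies in that range and must therefore vanish. Thus $F_j$ exists, and

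$$\|F_jP-\Phi\|_{(j+1)}=\|RT^{-1}P\|_{(j+1)}\le e^{-L_j/3}.\tag{10}$$

This proves the claim for $j$.

#### 6.1.3 The leading eigenvector

Take $j=0$ and $\zeta=1$, and put $x(z)=(I-G_0(z)E)^{-1}u$. By (10), for all $z\in\Pi$,

$$\|x(z)-u\|+\gamma^{-1}|u^{\mathsf T}Ex(z)|\le Z+e^{-L_0/3},$$

where

$$Z=\sum_{\ell=1}^{L_0}\sup_\Pi\|(G_0E)^\ell u\|+\gamma^{-1}\sum_{\ell=0}^{L_0}\sup_\Pi\|P_0E(G_0E)^\ell u\|.$$

By (7), $\mathbb EZ^2\le C\rho$. So $Z\le1/4$ except with probability $C\rho$.

When $Z\le1/4$, Rouché's theorem on the circle $|z-\lambda|=\gamma/2$ gives a solution of $z-\lambda=u^{\mathsf T}Ex(z)$ in $\Pi$. For this $z$ we have $\tilde Sx(z)=zx(z)$. Hence $\tilde\lambda_1\in\Pi$.

Applying $G_0(\tilde\lambda_1)$ to $(\tilde\lambda_1-A)\tilde u_1=E\tilde u_1$ gives $(I-G_0E)\tilde u_1=P_0\tilde u_1$. So $\tilde u_1$ is a multiple of $x(\tilde\lambda_1)$, and $\sin(\hat u_1,u)\le2(Z+e^{-L_0/3})$. Taking expectations and adding the exceptional probabilities completes the proof. ∎

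### 6.2 Proof of Theorem 6

For each $k$, impose the event of Lemma 4 and the tail bound for $Z$ in Lemma 5 whenever the hypotheses of these lemmas hold. The hypotheses are deterministic. The total exceptional probability is therefore at most $2qe^{-L}\le(np)^{-10}$.

*Part (i).* Suppose that $\hat\epsilon_k<1$. For large $C_*$ this implies $4Lm_k\le n$ and $\hat h_k\le h_*/16$. For each index $j$ in the definition of $\hat h_k$, choose an admissible vertical line on which $\tilde H\le2\hat h_k$.

These lines lie in $\Omega$. Indeed, $H$ is continuous with values in $(0,\infty]$ and tends to zero at infinity. A line leaving $\Omega$ would contain a point where $H=h_*$. Lemma 4 would give $\tilde H\ge h_*/2$ there, a contradiction. It follows that $H\le4\hat h_k$ on the lines.

No eigenvalue of $A+\zeta E$ crosses these lines as $\zeta$ runs over $[0,1]$. So they separate $\lambda_r(A)$ from its neighbors, and $\lambda_r(A)$ is simple. One of the lines meets the real axis at a point $x$ within $g_r(A)$ of $\lambda_r(A)$. Consequently

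$$h_r(A)\le2H(x)\le8\hat h_k\le h_*/2.$$

Lemma 5 now applies and proves (i).

*Part (ii).* By (i) and Lemma 1, $\sin(\hat u^{(k)},u_r)\le\hat\epsilon_k+8\beta_k/g$ for every $k$. Since $\beta_k$ is nonincreasing, $\Psi(k)\le2\hat\epsilon_k+16\beta_k/g$. Whichever of $k$ and $\hat k$ is larger, the definition of $\Psi$ gives

$$\sin(\hat u^{(\hat k)},\hat u^{(k)})\le\Psi(k)+\Psi(\hat k)\le2\Psi(k).$$

Hence $\sin(\hat u^{(\hat k)},u_r)\le5\hat\epsilon_k+40\beta_k/g$.

It suffices to consider $k$ with $\beta_k\le g/8$ and $Lm_kh_r(\Sigma)^2\le cn$, since the asserted bound is trivial for the others. For such $k$, Lemmas 1 and 5 give $\hat h_k\le Ch_r(\Sigma)$. As $h_r(\Sigma)\ge1/M_0$, we obtain $\hat\epsilon_k^2\le CLm_k/(nVg^2)$. ∎

### 6.3 Proof of Theorem 7

Give weight $\kappa_0\le1/(8d)$ to the edges contained in $\{t_1\le q/2\}$, and weight $1/(8d)$ to all other edges. Let $\Sigma$ be the identity minus the weighted Laplacian. Then $\Sigma\in\mathcal D$, $I/2\preceq\Sigma\preceq I$, and $u_1$ is constant.

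In this proof $E=S_{\mathcal N}-\Sigma$ is real, and $c,C$ depend only on $d$. Let $(\bar\lambda,\bar u)$ be the first eigenpair of $S_{\mathcal N}$. Bernstein's inequality gives

$$\max_{s,t}|E(s,t)|=O_P\big((n^{-1}\log q)^{1/2}\big)=o_P(b^{-d-2}).$$

In particular $\|E\|=o_P(1)$. We also use the equivalence of moments of Gaussian polynomials of fixed degree (Janson, 1997, Chapter 5). It implies that each fixed $L^j$ norm of $\operatorname{tr}B(S-\Sigma)$ is at most $C_jn^{-1/2}\|B\|_F$.

#### 6.3.1 The left half raises the eigenvalue

Let $\phi$ be the unit vector proportional to $(q/4-t_1)_+$. Then $\|\nabla\phi\|^2\le Cq^{-2}=o(1/n)$ and

$$\langle\phi,E\phi\rangle=O_P\big((b^d/(np))^{1/2}\big)=o_P(b^d/n).$$

The variance of a product of two centered jointly normal variables is at least the product of their variances. Hence $\mathbb E\|E\phi\|^2\ge cb^d/n$. By the Paley–Zygmund inequality, $\|E\phi\|^2\ge cb^d/n$ with probability at least some $c_1=c_1(d)>0$.

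Put $\tau=1/(8d\kappa_0)$ and $f=\phi+\tau E\phi$. For large $q$, every edge meeting the support of $f$ has weight $\kappa_0$. Therefore

$$\langle f,(I-\Sigma)f\rangle\le Cq^{-2}+\tau\|E\phi\|^2,\qquad\langle f,Ef\rangle\ge\langle\phi,E\phi\rangle+(2\tau-\tau^2\|E\|)\|E\phi\|^2.$$

Also $\|f\|=1+o_P(1)$. So $\bar\lambda-1\ge cb^d/(\kappa_0n)$ with probability at least $c_1-o(1)$.

#### 6.3.2 Most cubes on the right do not

Tile the lattice, up to a boundary strip, by cubes $Q$ of side $\ell=\lfloor\epsilon(n/b^d)^{1/2}\rfloor$, where $\epsilon$ is a small constant. Then $b=o(\ell)$ and $\ell=o(q)$. Write $3Q$ and $5Q$ for the concentric enlargements. Keep only the cubes with $5Q\subseteq\mathcal G\cap\{t_1>q/2\}$. They cover a fraction $1/2-o(1)$ of the sites.

Let $\xi=E\mathbf 1$. For $f$ supported on $3Q$,

$$\langle f,Ef\rangle=\sum_t\xi(t)f(t)^2-\frac12\sum_{s,t}E(s,t)(f(s)-f(t))^2.$$

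The last sum is at most $Cb^{d+2}\max|E(s,t)|\,\|\nabla f\|^2=o_P(1)\|\nabla f\|^2$ in absolute value, uniformly in $f$ and $Q$.

Let $\psi$ be the convolution of $\xi1_{3Q}$ with the Green function of the Laplacian on $\mathbb Z^d$. Sum by parts, and apply Hölder's inequality and the discrete Sobolev inequality $\|f\|_{2d/(d-2)}\le C\|\nabla f\|$. This gives

$$\sum_t\xi(t)f(t)^2=\langle\nabla\psi,\nabla(f^2)\rangle\le CY_Q\|\nabla f\|^2,$$

where $Y_Q$ is the $\ell_d$ norm of $\nabla\psi$ over the edges in $5Q$.

The gradient of the Green function is square summable for $d\ge3$, by Parseval's identity and the local integrability of $|x|^{-2}$. So each entry of $\nabla\psi$ has the form $\operatorname{tr}B(S-\Sigma)$ with $\|B\|_F^2\le Cb^d$. It follows that $\mathbb EY_Q^d\le C\epsilon^d$.

Call $Q$ *good* if $CY_Q\le1/(16d)$. By Markov's inequality, we can choose $\epsilon=\epsilon(d)$ so that good cubes cover a third of the lattice with probability at least $1-c_1/2$, for large $q$. Outside an event of probability $o(1)$, we have $\langle f,(S_{\mathcal N}-I)f\rangle\le0$ for every good $Q$ and every $f$ supported on $3Q$.

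#### 6.3.3 Localization

For a good $Q$, let $\chi$ be a $C/\ell$-Lipschitz function that equals one on $Q$ and vanishes outside $3Q$. The eigenvalue equation gives the standard localization identity in the middle of the following chain:

$$\begin{aligned}(\bar\lambda-1)\|\bar u_Q\|^2&\le\langle\chi\bar u,(\bar\lambda-S_{\mathcal N})\chi\bar u\rangle\\&=\frac12\sum_{s,t}S_{\mathcal N}(s,t)(\chi(s)-\chi(t))^2\bar u(s)\bar u(t)\le C\ell^{-2}\|\bar u_{5Q}\|^2.\end{aligned}$$

Sum over the good cubes. With probability at least $c_1/2-o(1)$, the squared norm of $\bar u$ on their union is at most $C\kappa_0/\epsilon^2$. This is at most $1/6$ for small $\kappa_0$. The squared norm of $u_1$ on the same set is at least $1/3$. The two squared norms differ by at most $\sin(\bar u,u_1)$, so $\sin(\bar u,u_1)\ge1/6$. ∎

### 6.4 Proofs of Auxiliary Results

#### 6.4.1 Proof of Lemma 1

Weyl's inequality gives $3g/4\le g_r(A)\le5g/4$. At $z=\lambda_r+\mathrm ig$, the spectral theorem gives $h_r(B)\asymp\|(z-B)^{-1}\|_{1\to2}$ for both $B=A$ and $B=\Sigma$. These two norms are comparable, because

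$$(z-A)^{-1}=\big(I-(z-\Sigma)^{-1}(A-\Sigma)\big)^{-1}(z-\Sigma)^{-1},\qquad\|(z-\Sigma)^{-1}(A-\Sigma)\|\le1/8.$$

Finally, $\frac78g\sin(u_r(A),u_r)\le\|(\lambda_r(A)-\Sigma)u_r(A)\|\le\|A-\Sigma\|$. ∎

#### 6.4.2 Proof of Lemma 2

Let $f_n(z)=\sum_{j\le n}z^j/j!$. Near zero, $\sum_i\log(1+w_iz)=\log f_n(z)=z+O(z^{n+1})$. Comparing coefficients gives the power sums. For $|z|\le n/4$,

$$|e^{-z}f_n(z)-1|=\Big|\int_0^ze^{-x}\frac{x^n}{n!}\,dx\Big|\le\frac{e^{|z|}|z|^n}{n!}\le(e^{5/4}/4)^n<1.$$

So the zeros $-1/w_i$ of $f_n$ lie outside this disc. ∎

#### 6.4.3 Proof of Lemma 3

Let $Y=(X(s)X(t))_{(s,t)\in\mathcal N}$, where $X\sim N(0,\Sigma)$. For $\mu,\nu\ge1$, let $K_{\mu\nu}$ be the matrix with rows indexed by $\mathcal N^\mu$ and columns by $\mathcal N^\nu$, whose entries are the joint cumulants of the corresponding $\tau=\mu+\nu$ coordinates of $Y$.

*Step 1: cumulants.* We show that

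$$\|K_{\mu\nu}\|\le\tau!\,(2M_0)^\tau m^{(\tau-2)/2}.\tag{11}$$

Regard each coordinate $(s,t)$ as an edge with two endpoints. By Wick's formula, the cumulant is a sum over the $2^{\tau-1}(\tau-1)!$ pairings of the endpoints that join the $\tau$ edges into a single cycle. Each pair contributes one entry of $\Sigma$.

Fix such a pairing. Suppose that it has $x$ pairs within the row edges, $y$ pairs within the column edges, and $\eta$ crossing pairs. The cycle meets both sides, so $\eta\ge2$ and $x+y=\tau-\eta\le\tau-2$.

The matrix associated with the pairing factors as $U_1^{\mathsf T}\Sigma^{\otimes\eta}U_2$. The entry of $U_1$ at $(\mathbf t,\mathbf e)\in\mathcal G^\eta\times\mathcal N^\mu$ is zero unless the crossing endpoints of $\mathbf e$ equal $\mathbf t$. In that case it is the product of the $x$ entries of $\Sigma$ within the row side. The matrix $U_2$ is defined likewise.

The rows of $U_1$ have disjoint supports, so $\|U_1\|$ is its largest row norm. The $x$ pairs arrange the row edges into paths whose ends are fixed by $\mathbf t$. Sum the squared entries along each path, starting from one end. Each of the $x$ pairs requires the choice of the other endpoint of an edge, in at most $m$ ways, followed by a sum $\sum_t\sigma(s,t)^2\le M_0^2$. Hence $\|U_1\|^2\le(mM_0^2)^x$, and similarly $\|U_2\|^2\le(mM_0^2)^y$. Summing over the pairings proves (11).

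*Step 2: cancellation.* View $E$ as a vector in $\mathbb C^{\mathcal N}$, and put $\mathcal C_\ell=\mathbb E[E^{\otimes\ell}(E^{\otimes\ell})^*]$. We show that

$$\|\mathcal C_\ell\|\le(C_0\ell/n)^\ell\qquad\text{if }2\ell m\le n.\tag{12}$$

Expand $\mathcal C_\ell$ into cumulants, as a sum over the partitions of its $2\ell$ factors. Singletons contribute zero because $\mathbb EE=0$. Any other block, with $\mu$ copies of $E$ and $\nu$ copies of $\bar E$, contributes a cumulant of $Y$ multiplied by $\sum_iw_i^\mu\bar w_i^\nu$.

By Lemma 2, this coefficient vanishes if $\mu=0$ or $\nu=0$. Otherwise its modulus is at most $n(4/n)^\tau$. By (11), the block then contributes a matrix of norm at most

$$\tau!\,(8M_0)^\tau n^{-\tau/2}(m/n)^{(\tau-2)/2}.$$

Each partition gives the tensor product of these matrices, up to permutations of rows and columns. A surviving partition has $a\le\ell$ blocks. The sum of $\prod\tau!$ over all partitions into $a$ blocks equals

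$$\frac{(2\ell)!}{a!}\binom{2\ell-1}{a-1}\le(2\ell)^{2\ell-a}\binom{2\ell-1}{a-1}.$$

Therefore

$$\|\mathcal C_\ell\|\le(8M_0)^{2\ell}\Big(\frac{2\ell}n\Big)^\ell\sum_{a=1}^\ell\binom{2\ell-1}{a-1}\Big(\frac{2\ell m}n\Big)^{\ell-a}\le\Big(\frac{512M_0^2\ell}n\Big)^\ell.$$

*Step 3: products.* Write $B_1E\cdots B_\ell Ev=TE^{\otimes\ell}$. The column of $T$ indexed by $((s_1,t_1),\dots,(s_\ell,t_\ell))\in\mathcal N^\ell$ is

$$B_1e_{s_1}\,B_2(t_1,s_2)\cdots B_\ell(t_{\ell-1},s_\ell)\,v(t_\ell).$$

Summing the squared norms in the order $s_1,t_1,s_2,\dots$ gives $\|T\|_F^2\le m^\ell\|v\|^2\prod_i\|B_i\|_{1\to2}^2$. Finally,

$$\mathbb E\|TE^{\otimes\ell}\|^{2j}=\mathbb E\|T^{\otimes j}E^{\otimes j\ell}\|^2\le\|\mathcal C_{j\ell}\|\,\|T\|_F^{2j},$$

and (12) applies. ∎

#### 6.4.4 Proof of Lemma 4

Let $\delta(z)$ be the distance from $z$ to the spectrum of $A$. Then $H^2\le\delta^{-2}\le pH^2$. For $z\in\Omega$ and $\omega$ in the disc of radius $\delta(z)/2$ about $z$, we have $H(\omega)\le2H(z)$ and $\delta(\omega)\le3\delta(z)/2$. So the disc lies in $\Omega'=\{H\le2h_*\}$, and any $F$ analytic off the spectrum satisfies

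$$\|F(z)\|^{2j}\le3p\int_{|\omega-z|\le\delta(z)/2}\|F(\omega)\|^{2j}H(\omega)^2\,d\omega.\tag{13}$$

Moreover,

$$\int_{\Omega'}H^4\,d\omega\le\sum_{i=1}^p\int\min\{2h_*,|\omega-\lambda_i(A)|^{-1}\}^4\,d\omega=8\pi ph_*^2.$$

Fix $t\in\mathcal G$ and $1\le\ell<L$. Take $F=(GE)^\ell Ge_t$ and $j=\lceil L/\ell\rceil$, so that $L\le j\ell\le2L$. By (13), Lemma 3 and the definition of $h_*$,

$$\begin{aligned}\mathbb E\sup_\Omega\Big(\frac{8^\ell\|F\|}H\Big)^{2j}&\le3p\int_{\Omega'}\Big(\frac{512C_0LmH^2}n\Big)^{j\ell}H^2\,d\omega\\&\le\frac{3pe^{-2L}}{4h_*^2}\int_{\Omega'}H^4\,d\omega\le6\pi p^2e^{-2L}.\end{aligned}$$

The same calculation with $F=(GE)^Le_t$ and $j=1$, summed over $t$, gives $\mathbb E\sup_\Omega64\|(GE)^L\|_F^2\le6\pi p^3e^{-2L}$. By Markov's inequality, outside an event of probability $6\pi Lp^3e^{-2L}\le e^{-L}$, we have throughout $\Omega$

$$\|(GE)^L\|\le1/8,\qquad\|(GE)^\ell G\|_{1\to2}\le8^{-\ell}H\quad(1\le\ell<L).$$

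The spectral radius of $GE$ is then below one, which gives the invertibility. The bounds on $\tilde H$ follow from

$$(z-\tilde S)^{-1}=\big(I-(GE)^L\big)^{-1}\sum_{\ell=0}^{L-1}(GE)^\ell G.\qquad∎$$

#### 6.4.5 Proof of Lemma 5

Let $\lambda,u,g$ be the $r$th eigenvalue, eigenvector and gap of $A$. On the circle $|z-\lambda|=g/2$ and on the lines $\operatorname{Re}z=\lambda\pm g/2$,

$$|z-\lambda_j(A)|\ge\tfrac12\max\{g,|\lambda_j(A)-\lambda|\}\qquad\text{for every }j.$$

So $H\le2h\le h_*$ there. On the event of Lemma 4, $\tilde H\le4h$ on these curves, and no eigenvalue of $A+\zeta E$ crosses them as $\zeta$ runs over $[0,1]$. Hence $\tilde\lambda_r$ is simple, lies inside the circle, and is the only eigenvalue between the lines.

Let $\tilde P$ be its Riesz projection, and let "av" denote the average over the circle. Since $G(z)u=u/(z-\lambda)$, the contour formulas for $\tilde P$ and $\tilde S\tilde P$ give

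$$\tilde Pu-u=\operatorname{av}y(z),\qquad(\tilde\lambda_r-\lambda)\tilde Pu=\operatorname{av}\,(z-\lambda)y(z),$$

where

$$y=(I-GE)^{-1}u-u=\big(I-(GE)^L\big)^{-1}\sum_{\ell=1}^L(GE)^\ell u.$$

Put $Z_\ell=\operatorname{av}\|(GE)^\ell u\|$ and $Z=\sum_{\ell=1}^LZ_\ell$. Then $\|\tilde Pu-u\|\le2Z$. As $\tilde Pu$ is a multiple of $\tilde u_r$, we get $\sin(\hat u_r,u)\le4Z$. If $Z\le1/4$, then $\|\tilde Pu\|\ge1/2$ and so $|\tilde\lambda_r-\lambda|\le2gZ$. If $Z>1/4$, the same bound holds because $|\tilde\lambda_r-\lambda|\le g/2$.

It remains to bound $Z$. Let $\epsilon^2=8e^2C_0Lmh^2/n$, which is at most $2^{-10}$. Jensen's inequality and Lemma 3, with $j=1$ and with $j=\lceil L/\ell\rceil$, give

$$\mathbb EZ_\ell^2\le\frac{4C_0\ell mh^2}n\,\epsilon^{2\ell-2},\qquad\mathbb P\{Z_\ell>\epsilon^\ell\}\le e^{-2L}.$$

Minkowski's inequality and a union bound over $\ell$ finish the proof. ∎

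#### 6.4.6 Proof of Lemma 6

We use the heat kernel argument of Nash (1958). Let $\mathcal H=\lambda_1-\Sigma$ and $\varphi=p^{1/2}u_1$, so that $\kappa\le\varphi\le1/\kappa$. For $x=\varphi f$,

$$\langle x,\mathcal Hx\rangle=\frac12\sum_{s,t}\sigma(s,t)\varphi(s)\varphi(t)(f(s)-f(t))^2\ge\kappa^3\|\nabla f\|^2.$$

Let $\bar f$ be the mean of $f$. If $x\perp\varphi$, the Poincaré inequality on the cube gives

$$\|x\|^2\le\|\varphi(f-\bar f)\|^2\le Cq^2\langle x,\mathcal Hx\rangle.$$

This is the bound on the gap.

For an integer $1\le\ell\le q$, apply the Poincaré inequality on boxes with sides between $\ell$ and $2\ell-1$. For every $x$ this gives

$$\|x\|^2\le C\ell^2\langle x,\mathcal Hx\rangle+C\ell^{-d}\|x\|_1^2.$$

Take $x=e^{-\tau\mathcal H}e_t$. This vector is nonnegative and $\langle\varphi,x\rangle=\varphi(t)$, so $\|x\|_1\le\kappa^{-2}$. The nonincreasing function $y(\tau)=\|x\|^2$ thus satisfies $y(0)=1$ and $y\le C_1(-\ell^2y'+\ell^{-d})$, with $C_1\ge1$.

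As long as $y>2C_1q^{-d}$, the choice $\ell=\lceil(2C_1/y)^{1/d}\rceil$ gives $y'\le-cy^{1+2/d}$. Hence $y(\tau)\le C((1+\tau)^{-d/2}+q^{-d})$ for all $\tau\ge0$. By the spectral theorem,

$$\|(\delta+\mathcal H)^{-1}e_t\|^2=4\int_0^\infty\tau e^{-2\delta\tau}y(\tau)\,d\tau\le C\int_0^\infty\frac{\tau e^{-2\delta\tau}}{(1+\tau)^{d/2}}\,d\tau+\frac C{q^d\delta^2}.$$

For $d\le3$ and $\delta\ge\gamma$, the right side is at most $Cq^{4-d}(\gamma/\delta)^{1/2}$. For every $d$, it is at most $C\psi_d(q)$ at $\delta=\gamma$. Finally, $g_1(\Sigma)\ge\gamma$ implies $h_1(\Sigma)\le2\|(\gamma+\mathcal H)^{-1}\|_{1\to2}$. ∎
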